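\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{theorem}{section}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bz}{\mathbf{z}}

\title{Reweighting and Transport are Universal:\\ A Characterization of the Learnable Distribution Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the distribution neighborhoods over which distributionally robust optimization (DRO) can be carried out from samples. For an arbitrary system of neighborhoods, all families of bounded losses with finite pseudo-dimension are robustly learnable if and only if the worst-case expectation of a single loss can be estimated. Quantitatively, if $n$ samples evaluate each fixed loss to accuracy $\gamma$, then $O(nd\log(d/\gamma))$ samples learn any family of pseudo-dimension $d$ to accuracy $O(\gamma)$. This bound is optimal in general. We also determine how the adversary must operate. For a convex system on a compact space, learnability is equivalent to the following: every admissible shift is obtained by reweighting each sample and then transporting it, in such a way that the same operation remains nearly admissible on empirical distributions. Thus the two-stage mechanism of the optimal-transport-regularized divergences of Birrell and Ebrahimi is forced by convexity and learnability. Conversely, we show that their regularization preserves learnability for every transport cost.
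\end{abstract}

\section{Introduction}
A model that must withstand adversarial samples, or a shift in the data, is commonly trained by distributionally robust optimization (DRO). One assigns a neighborhood $\cU(P)$ to each distribution $P$ and seeks to solve
\begin{align}\label{eq:DRO}
\inf_{\theta\in\Theta}R(P,\cL_\theta)\,,\qquad R(P,\cL)\coloneqq\sup_{Q\in\cU(P)}E_Q[\cL]\,,
\end{align}
given only samples from $P$. Norm-ball adversarial training \cite{Madry} has this form, as do methods based on $f$-divergences, optimal transport (OT), maximum mean discrepancy (MMD), and moment constraints.

Birrell and Ebrahimi \cite{BE} proposed the neighborhoods $\{Q:D^c(Q\|P)\leq\epsilon\}$, where
\begin{align}\label{eq:Dc}
D^c(Q\|P)\coloneqq\inf_{\eta}\{D(\eta\|P)+C(\eta,Q)\}
\end{align}
is the infimal convolution of a divergence $D$ and the OT cost $C$ of a cost function $c$. When $D$ is an information divergence, this adversary first changes the weight of each sample and then moves it. The resulting $ARMOR_D$ methods outperformed pure transport in their experiments, and they constructed a large class of further $D$'s for future study. This raises two questions. Which neighborhoods can be used to learn from data at all? And is reweighting followed by transport one design among many, or does it exhaust the possibilities? We answer both.

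{\bf Learnable Neighborhoods:} Let $P_n$ be the empirical distribution of $n$ independent samples from $P$. Our results are expressed through the {\bf evaluation error}
\begin{align}\label{eq:beta}
\beta_n(P)\coloneqq\sup_{\cL:\cZ\to[0,1]}\E\left|R(P_n,\cL)-R(P,\cL)\right|\,,\qquad\beta_n\coloneqq\sup_P\beta_n(P)\,.
\end{align}
The supremum is outside the expectation, so $\beta_n$ measures only how well one fixed model can be assessed on held-out data. We prove the following.
\begin{enumerate}
\item {\bf Reweighting and transport are universal} (Theorem \ref{thm:factor}). Suppose the sample space is compact, $\{(P,Q):Q\in\cU(P)\}$ is closed and convex, $\beta_n\leq\gamma$, and $N\geq3n^5/\gamma^3$. Then for every $Q\in\cU(P)$ there are weights $0\leq w\leq n+1$ and a probability kernel $\pi_z$ such that
\begin{align}\label{eq:factor}
Q=\int\pi_z\,w(z)P(dz)\,,\qquad
\E\inf_{Q'\in\cU(P_N)}\Big\|\frac1N\sum_{i=1}^Nw(z_i)\pi_{z_i}-Q'\Big\|\leq8\gamma\,,
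\end{align}
where $\|\cdot\|$ is the total variation norm. No metric, cost, or likelihood ratio appears in the hypotheses.
\item {\bf Evaluation implies learning} (Theorem \ref{thm:learn}). For arbitrary neighborhoods, convex or not, $\beta_n(P)\leq\gamma$ implies that \eqref{eq:DRO} can be solved to accuracy $O(\gamma)$ from $O(nd\log(d/\gamma))$ samples, where $d$ is the pseudo-dimension of the unperturbed losses. The order of this bound cannot be improved (Theorem \ref{thm:lower}).
\item {\bf These conditions are equivalent} (Theorem \ref{thm:equiv}). Learnability holds exactly when $\beta_n\to0$ and, in the convex compact case, exactly when factorizations of the form \eqref{eq:factor} exist.
\item {\bf OT-regularization preserves learnability} (Theorem \ref{thm:Dc}). If the balls of $D$ are learnable then so are those of $D^c$, with sample sizes independent of $c$.
\end{enumerate}

Section \ref{sec:overview} gives the definitions and the ideas behind the first two results. Precise statements and proofs are in Section \ref{sec:proofs}, with two computations deferred to Appendix \ref{app}.

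\subsection{Comparison with Related Work}
The statistical guarantees for \eqref{eq:DRO} that we know of each rely on the form of a particular type of neighborhood.

1) For OT-regularized $f$-divergences, Birrell and Shen \cite{BS26} prove concentration inequalities for Lipschitz losses on Euclidean domains. They assume discrete labels, soft norm-ball costs, and finite covering numbers in the supremum norm. Theorems \ref{thm:learn} and \ref{thm:Dc} allow every cost, every Polish space, discontinuous losses, and divergences other than $f$-divergences.

2) For pure reweighting, Duchi and Namkoong \cite{DN} and Li \cite{Li} study the error in evaluating a single loss. Aigner-Horev, Rosenberg, and Weiss \cite{ARW} determine, up to logarithms, the sample complexity of VC classes under Cressie--Read divergences. Their argument uses the fact that the robust $0$--$1$ risk is a function of the ordinary error, which fails once samples can be moved.

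3) For pointwise perturbation sets, Montasser, Hanneke, and Srebro \cite{MHS} show that VC classes are learnable, although not always by a member of the class. Montasser \cite{Mon} and Hanneke and Shaeiri \cite{HS} recently obtained optimal rates by bagging. For that adversary, \cite{HS} is sharper than Theorem \ref{thm:learn} and returns a deterministic classifier. From these papers we take the idea of bagging robust minimizers and fixing the attacks before drawing the subsample. Averaging over all subsets and counting traces follows \cite{HS}; see also \cite{MQZ}. Their proofs use that the robust risk is an average of per-sample losses, which has no counterpart for general $\cU$. Our use of a quantile over minibatches is borrowed from median-of-means methods \cite{LL}.

4) Blanchet, Kuhn, Li, and Ta\c{s}kesen \cite{BKLT} express several known neighborhoods as transport problems on a space of samples and weights. Blanc and Valiant \cite{BV} use subsampling to compare adversaries who see the sample with those who see only the distribution. Both start from per-sample costs. In Theorem \ref{thm:factor} the per-sample structure is the conclusion, and we are not aware of an earlier result of this kind.

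\section{Learnable Neighborhoods: Definitions and Main Ideas}\label{sec:overview}
Let $\cZ$ be a Polish space and let $\cP(\cZ)$ carry the weak topology. A {\bf loss} is a Borel function $\cZ\to[0,1]$. We write $[m]=\{1,\dots,m\}$.

\begin{definition}
A {\bf neighborhood system} assigns a nonempty set $\cU(P)\subset\cP(\cZ)$ to each $P\in\cP(\cZ)$, in such a way that the graph $\{(P,Q):Q\in\cU(P)\}$ is analytic (for instance, Borel). The system is {\bf convex} if its graph is closed and convex.
\end{definition}
The balls of a fixed radius in any jointly convex, lower semicontinuous (LSC) divergence form a convex system.

A {\bf family} is a countable set of losses $\{\cL_\theta\}_{\theta\in\Theta}$; countability serves only to ensure measurability. The {\bf trace} of a loss $\cL$ on a finite set $F\subset\cZ\times[0,1]$ is $\{(z,t)\in F:t<\cL(z)\}$. The {\bf pseudo-dimension} of a family is the largest size of an $F$ all of whose subsets are traces. For $0$--$1$ losses this is the VC dimension.

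\begin{definition}
A family is {\bf learnable to accuracy $\gamma$ from $N$ samples} if some rule maps $N$ independent samples to a mixture $\widehat\cL=\sum_\theta p_\theta\cL_\theta$ such that, for every $P$, with probability at least $1-\gamma$,
\[
R(P,\widehat\cL)-\inf_\theta R(P,\cL_\theta)\leq\gamma\,.
\]
The left-hand side is the {\bf excess risk}. The system $\cU$ is {\bf learnable} if, for all $d$ and $\gamma>0$, a single $N$ suffices for all families of pseudo-dimension at most $d$.
\end{definition}
A mixture is a randomized model whose law is known to the adversary. Mixtures cannot be avoided in general \cite{MHS}. If the loss is convex in the model output, then averaging the outputs gives a deterministic model that does at least as well.

\subsection{Interpreting the Factorization}
The first identity in \eqref{eq:factor} is trivial on its own, since one can take $\pi_z=Q$. The content lies in the second, which says that the attack can be carried out one sample at a time while remaining nearly admissible. It does not say that $\cU(P)$ is itself a $D^c$-ball. The following examples on $\cZ=[0,1]$ show the role of each hypothesis and of each stage.
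\begin{enumerate}
\item {\bf Convex but not learnable.} Let $\cU(P)$ consist of the laws of $(z+z')/2$ under all couplings of $P$ with itself. Take $P$ uniform on $2L$ rationally independent points, split these into $L$ pairs, and let $\cL$ indicate the $L$ midpoints. Then $R(P,\cL)=1$, while $R(P_n,\cL)=0$ unless the sample contains one of the pairs. Letting $L\to\infty$ gives $\beta_n=1$.
\item {\bf Learnable but not convex.} Allow only the independent coupling. Now $R(P_n,\cL)$ is a $V$-statistic, so $\beta_n\to0$. For atomless $P$, however, any $\pi_{z_i}$ almost surely gives no mass to the points $(z_j+z_k)/2$ with $j\neq k$. Hence \eqref{eq:factor} fails.
\item {\bf Both stages are needed.} Reweighting alone cannot produce a $Q$ that is singular to $P$. Transport alone fails for $\cU(P)=\{Q:Q\leq2P\}$ with $P$ atomless. There $\cU(P_N)$ is supported on the sample, so $\pi_z$ must be close to $\delta_z$ on average, and $Q$ must be close to $P$.
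\end{enumerate}
The proof of Theorem \ref{thm:factor} generalizes the first example. Suppose an attack needs several samples to cooperate. We build a finite population out of many small groups and choose a loss that rewards cooperation only within a group. Convexity lets the adversary attack the groups separately, so the risk of the population is high. A small sample meets each group at most once, so its risk is low. This contradicts $\beta_n\leq\gamma$.

\subsection{Bagged Minibatch DRO}\label{sec:alg}
The learning rule has parameters $n$, $M$, and $\gamma$. Put $q=\lfloor M/1024\rfloor$.
\begin{enumerate}
\item Split $N=nM$ samples into $M$ minibatches, with empirical distributions $P_{n,1},\dots,P_{n,M}$.
\item For each $T\subset[M]$, use the minibatches in $T$ to choose a member $\cL_T$ of the family that minimizes, to within $\gamma$, the $(q+1)$-st largest of the numbers $R(P_{n,j},\cL_\theta)$, $j\in T$. If $|T|\leq q$, take a fixed member.
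\item Return $\widehat\cL=2^{-M}\sum_T\cL_T$.
\end{enumerate}
Treating each minibatch as one observation in a Rademacher bound would call for about $d/\gamma^2$ minibatches. This pays for the accuracy twice, because each minibatch is already accurate. We instead hold out several minibatches together. If $\cL_T$ is vulnerable to a fixed attack, then at least half of the held-out minibatches supply an attack that proves it. A counting argument shows that few minibatches can supply such attacks, so this event is exponentially unlikely in the number held out.

\section{Learnable Neighborhoods: Rigorous Statements and Proofs}\label{sec:proofs}
We repeatedly use that $R(P,\cdot)$ is monotone, commutes with adding constants, and satisfies $R(P,\E\cL)\leq\E R(P,\cL)$ for a random loss $\cL$. For a convex system, $R(\cdot,\cL)$ is concave.

Since the graph is analytic, $R$ is universally measurable as a function of $P$ and of any Borel parameter of the loss. All choices made below (near-maximizers, maximizers when they exist, and finite test sets) can be taken to be universally measurable \cite[Propositions 7.47, 7.49, 7.50]{BertS}.

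We also use Sion's theorem \cite{Sion} in the following form. If $\Phi(x,y)$ is convex and LSC in $x$ on a compact convex set, and concave and continuous in $y$ on a convex set, then $\min_x\sup_y\Phi=\sup_y\min_x\Phi$.

\subsection{Factorization into Reweighting and Transport}
Fix $P$. Given a symmetric function $F$ on $\cZ^b$ and a tuple $S$ of at most $b$ points, let $F[S]$ be the expectation of $F$ when its first arguments are set to $S$ and the others are independent samples from $P$. The first lemma says that a few samples have little influence on $F$, even when they are selected adversarially from a moderately large pool.

\begin{lemma}\label{lem:pin}
Let $F:\cZ^b\to[0,1]$ be symmetric and measurable, and let $y_1,\dots,y_a$ be independent samples from $P$, where $n\leq a$ and $na\leq b$. Then
\[
\E\max_{I\subset[a],\,|I|\leq n}\big|F[y_I]-F[\emptyset]\big|^2\leq\frac{na}{2b}\,.
\]
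\end{lemma}
\begin{proof}
The Hoeffding decomposition \cite{ES} writes $F(\bz)=F[\emptyset]+\sum_{\emptyset\neq J\subset[b]}F_{|J|}(z_J)$, where each $F_k$ is symmetric and has mean zero in each argument. The terms are orthogonal, so $\sigma_k^2\coloneqq\binom bk\E F_k^2$ satisfies $\sum_k\sigma_k^2=\mathrm{Var}(F)\leq1/4$. By Cauchy--Schwarz, for $|I|\leq n$,
\[
\big|F[y_I]-F[\emptyset]\big|=\Big|\sum_{\emptyset\neq J\subset I}F_{|J|}(y_J)\Big|
\leq\sum_{k=1}^n\binom nk^{1/2}\Big(\sum_{J\subset[a],\,|J|=k}F_k(y_J)^2\Big)^{1/2}\,.
\]
The right-hand side does not depend on $I$. Since $\binom ak/\binom bk\leq(a/b)^k$, its $L^2$ norm is at most
\[
\sum_{k=1}^n\Big(\binom nk(a/b)^k\Big)^{1/2}\sigma_k\leq\frac12\big((1+a/b)^n-1\big)^{1/2}\,.
\]
Finally, use $e^x-1\leq2x$ for $x=na/b\leq1$.
\end{proof}

The next lemma is the key step. It compares a loss that may depend arbitrarily on the whole sample with losses that each depend on at most one sample point.

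\begin{lemma}\label{lem:key}
Let $\cU$ be a convex system with $\beta_n\leq\gamma$, where $\gamma\in(0,1]$, and let $N\geq3n^5/\gamma^3$. Let $\ell_\bz(\tilde z)\in[0,1]$ be Borel in $(\bz,\tilde z)\in\cZ^N\times\cZ$ and symmetric in $\bz$. Define the losses $\ell[S]$ as above, separately at each $\tilde z$. If $\bz\sim P^N$, and $P_n$ is the empirical distribution of its first $n$ entries, then
\begin{align}\label{eq:key}
\E R\big(P_n,\min\{\ell[\emptyset],\ell[z_1],\dots,\ell[z_n]\}\big)\leq\E R(P_N,\ell_\bz)+3\gamma\,.
\end{align}
\end{lemma}
\begin{proof}
$P_N$ is the average of the empirical distributions of its subsamples of size $n$. Concavity and symmetry, followed by convexity in the loss, give
\begin{align}\label{eq:k1}
\E R(P_N,\ell_\bz)\geq\E R(P_n,\ell_\bz)\geq\E R(P_n,\ell[z_1,\dots,z_n])\,.
\end{align}
Draw an array of independent samples from $P$, with $L=\lceil n^2/\gamma\rceil$ rows and $n$ columns. Let $P'$ be its empirical distribution. Call an $n$-tuple of entries \emph{transversal} if they lie in different rows, and define the random loss
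\[
\ell^\flat\coloneqq\min_{S\text{ transversal}}\ell[S]\,.
\]
Let $S$ consist of $n$ entries drawn uniformly with replacement, and let $P_S$ be its empirical distribution. With probability at least $1-n^2/(2L)\geq1-\gamma$ the tuple $S$ is transversal. This event depends only on the positions drawn. Conditionally on it, $S\sim P^n$ and $\ell^\flat\leq\ell[S]$. Given the array, $\ell^\flat$ is a fixed loss and $S$ is an independent sample from $P'$, so $\beta_n(P')\leq\gamma$ applies. Hence
\begin{align}\label{eq:k2}
\E R(P_n,\ell[z_1,\dots,z_n])\geq\E R(P_S,\ell^\flat)-\gamma\geq\E R(P',\ell^\flat)-2\gamma\,.
\end{align}
Let $y=(y_1,\dots,y_n)$ be the first row and $P_y$ its empirical distribution. Since $P'$ is the average over the rows, the argument for \eqref{eq:k1} also gives
\begin{align}\label{eq:k3}
\E R(P',\ell^\flat)\geq\E R(P_y,\ell^\flat)\geq\E R\big(P_y,\E[\ell^\flat\mid y]\big)\,.
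\end{align}
Now fix $y$ and $\tilde z$. A transversal tuple contains at most one $y_i$, and its other entries come from a pool of at most $nL$ samples that are independent of $y$. Apply Lemma \ref{lem:pin}, with $a=nL$ and $b\in\{N-1,N\}$, to the function $\bz\mapsto\ell_\bz(\tilde z)$ and to the $n$ functions obtained by fixing its first argument at $y_i$. Bounding the largest of the $n+1$ errors by the square root of the sum of their squares, we find
\[
\E[\ell^\flat(\tilde z)\mid y]\geq\min\{\ell[\emptyset],\ell[y_1],\dots,\ell[y_n]\}(\tilde z)-\Big(\frac{(n+1)n^2L}{2(N-1)}\Big)^{1/2}\,.
\]
The last term is at most $\gamma$, because $L\leq2n^2/\gamma$ and $N-1\geq2n^5/\gamma^3$. This bound holds for \emph{every} $\tilde z$, so it can be inserted into \eqref{eq:k3}. Combining the result with \eqref{eq:k1} and \eqref{eq:k2} proves the claim.
\end{proof}

\begin{theorem}[Factorization]\label{thm:factor}
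Assume that:
\begin{enumerate}
\item $\cZ$ is compact and $\cU$ is a convex neighborhood system.
\item $\beta_n\leq\gamma$, where $\gamma\in(0,1]$, and $N\geq3n^5/\gamma^3$.
\end{enumerate}
Then for every $P$ and every $Q\in\cU(P)$ there are a measurable $w:\cZ\to[0,n+1]$ with $E_P[w]=1$ and a probability kernel $\pi$ that satisfy \eqref{eq:factor}.
\end{theorem}
\begin{remark}
The pair $(w,\pi)$ depends on $P$, $Q$, and $N$, but not on the sample. None of the constants depends on $\cZ$.
\end{remark}
\begin{proof}
Let $\mathcal{G}$ be the set of continuous losses. For a signed measure $\sigma$, put $\|\sigma\|_+\coloneqq\sigma^+(\cZ)=\sup_{g\in\mathcal{G}}\int g\,d\sigma$. Let $\mathcal{K}$ be the compact convex set of those $\mu\in\cP(\cZ\times\cZ)$ whose first marginal satisfies $\mu_1\leq(n+1)P$. Disintegrate each such measure as $\mu(dz\,d\tilde z)=w(z)P(dz)\pi_z(d\tilde z)$, and write $K_\bz=\frac1N\sum_iw(z_i)\pi_{z_i}$.

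For $g\in\mathcal{G}$ and for continuous $\ell$ as in Lemma \ref{lem:key}, define
\[
\Phi(\mu;g,\ell)\coloneqq E_Q[g]-E_{\mu_2}[g]+\E\Big[\int\ell_\bz\,dK_\bz-R(P_N,\ell_\bz)\Big]\,.
\]
By symmetry, $\E\int\ell_\bz\,dK_\bz=\int\ell[z](\tilde z)\,\mu(dz\,d\tilde z)$. Thus $\Phi$ is affine and continuous in $\mu$. It is concave in $(g,\ell)$, and continuous for the supremum norm.

Given $(g,\ell)$, we construct a $\mu$ with $\Phi\leq4\gamma$. Draw $z_0,\dots,z_n$ independently from $P$. Let $P_n$ be the empirical distribution of $z_1,\dots,z_n$, and draw $\tilde z$ from an element of $\cU(P_n)$ that attains $R(P_n,g)$. Find the smallest of the numbers
\[
\ell[\emptyset](\tilde z),\ \ell[z_1](\tilde z),\ \dots,\ \ell[z_n](\tilde z)\,,
\]
and let $z$ be the corresponding point in the list $z_0,z_1,\dots,z_n$. The law $\mu$ of $(z,\tilde z)$ lies in $\mathcal{K}$, and
\[
E_{\mu_2}[g]=\E R(P_n,g)\geq R(P,g)-\gamma\geq E_Q[g]-\gamma\,.
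\]
Since $z_0$ is independent of the other variables and $\E\,\ell[z_0]=\ell[\emptyset]$, the integral $\int\ell[z](\tilde z)\,d\mu$ equals the expectation of the smallest number above. This is at most the left-hand side of \eqref{eq:key}. Lemma \ref{lem:key} therefore gives $\Phi(\mu;g,\ell)\leq4\gamma$.

By Sion's theorem, a single $\mu\in\mathcal{K}$ satisfies $\Phi(\mu;g,\ell)\leq4\gamma$ for all $(g,\ell)$. We next take the supremum over $\ell$. Since $\cU(P_N)$ is compact and convex, Sion's theorem also gives
\[
\inf_{Q'\in\cU(P_N)}\|K_\bz-Q'\|_+=\sup_j\Big\{\int g_j\,dK_\bz-R(P_N,g_j)\Big\}\,,
\]
where $(g_j)$ is a dense sequence in $\mathcal{G}$. The maximum over $j\leq k$ is attained by $\ell_\bz=\sum_{j\leq k}1_{A_j}(\bz)g_j$, for some partition of $\cZ^N$ into symmetric Borel sets $A_j$. Approximate $(1_{A_j})_{j\leq k}$ in $L^1(P^N)$ by continuous symmetric partitions of unity, recall that $K_\bz(\cZ)\leq n+1$, and then let $k\to\infty$. Taking also the supremum over $g$, we obtain
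\begin{align}\label{eq:both}
\|Q-\mu_2\|_++\E\inf_{Q'\in\cU(P_N)}\|K_\bz-Q'\|_+\leq4\gamma\,.
\end{align}

It remains to correct the second marginal. Compose $\pi$ with the kernel of a maximal coupling of $\mu_2$ and $Q$. The first identity in \eqref{eq:factor} then holds exactly. Since $\E K_\bz=\mu_2$, the expected mass of $K_\bz$ moved by this step is $\|Q-\mu_2\|_+$. By \eqref{eq:both}, the new $K_\bz$ satisfies $\E\inf_{Q'}\|K_\bz-Q'\|_+\leq4\gamma$. Finally,
\[
\|K_\bz-Q'\|=2\|K_\bz-Q'\|_+-(K_\bz(\cZ)-1)\,,
\]
and the last term has mean zero and does not depend on $Q'$.
\end{proof}

One consequence is that the ordinary empirical DRO objective, without bagging, certifies performance under each fixed admissible shift. This holds for any family with small Rademacher complexity
\[
\mathrm{Rad}_N\coloneqq\sup_{y\in\cZ^N}\E\sup_\theta\frac1N\sum_i\sigma_i\cL_\theta(y_i)\,,
\]
where the $\sigma_i$ are independent uniform signs.

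\begin{corollary}
Under the assumptions of Theorem \ref{thm:factor}, every $Q\in\cU(P)$ satisfies
\[
\E\sup_\theta\{E_Q[\cL_\theta]-R(P_N,\cL_\theta)\}\leq8\gamma+2(n+1)\mathrm{Rad}_N\,.
\]
\end{corollary}
\begin{proof}
Draw $\tilde z_i\sim\pi_{z_i}$ independently. By \eqref{eq:factor} and Jensen's inequality, the left-hand side is at most $8\gamma+\E\sup_\theta\{E_Q[\cL_\theta]-\frac1N\sum_iw(z_i)\cL_\theta(\tilde z_i)\}$. The summands are independent with mean $E_Q[\cL_\theta]$. Symmetrize, and apply the contraction inequality with $0\leq w\leq n+1$.
\end{proof}

\subsection{From a Single Loss to a Family of Losses}
We use two standard facts about a finite family of pseudo-dimension at most $d$.
\begin{enumerate}
\item It has at most $(m+1)^d$ traces on any set of $m$ points (Sauer's lemma).
\item For $\nu\in\cP(\cZ)$ and $s\in(0,1)$ there is a {\bf test set} $F(\nu,s)$ of at most $C_0d/s^2$ points such that any two members with the same trace on it satisfy $E_\nu|\cL-\cL'|\leq s$. Here $C_0$ is universal. This follows from the $\epsilon$-net theorem \cite{HW}, applied to symmetric differences of subgraphs under the product of $\nu$ and Lebesgue measure.
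\end{enumerate}
We also need a short list of held-out sets that behaves like the list of all of them.

\begin{lemma}\label{lem:sampler}
For $M'\geq k\geq1$ there is a list $\cB$ of $8^kM'$ subsets of $[M']$, each of size $k$, with the following property. For every $J\subset[M']$ with $|J|\leq2^{-8}M'$, the fraction of $B\in\cB$ with $|B\cap J|\geq k/2$ is at most $3\cdot8^{-k}$.
\end{lemma}
\begin{proof}
A uniformly random $k$-set satisfies $|B\cap J|\geq k/2$ with probability at most $2^k(2^{-8})^{k/2}=8^{-k}$. Choose the members of $\cB$ independently. By Chernoff's bound, more than $3M'$ of them do so with probability at most $(e^2/27)^{M'}<2^{-M'}$. Take a union bound over $J$.
\end{proof}

\begin{theorem}[Learning]\label{thm:learn}
There is a universal constant $C_1$ for which the following holds. Assume that:
\begin{enumerate}
\item $\cU$ is any neighborhood system on a Polish space.
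\item $\gamma,\delta\in(0,1/2]$, and the data distribution satisfies $\beta_n(P)\leq\gamma$.
\item $\{\cL_\theta\}$ has pseudo-dimension at most $d$, where $d\geq1$.
\item $M\geq C_1d\log(d/(\gamma\delta))$.
\end{enumerate}
Then, with probability at least $1-\delta$, the rule of Section \ref{sec:alg} satisfies
\[
R(P,\widehat\cL)\leq\inf_\theta R(P,\cL_\theta)+C_1\gamma\,.
\]
\end{theorem}
\begin{remark}
The evaluation error is needed only at the true $P$, and no convexity is assumed. Theorem \ref{thm:lower} shows that the sample size $nd\log(d/\gamma)$ is optimal in general.
\end{remark}
\begin{proof}
Write $R_*=\inf_\theta R(P,\cL_\theta)$ and set
\[
A=2^{13},\qquad a=R_*+(A+2)\gamma,\qquad k=\lceil\log_2(1/(\gamma\delta))\rceil+1,\qquad s=\gamma4^{-k}/k\,.
\]
For the analysis, add $k$ independent minibatches, giving $M'=M+k\leq2M$ in all. Define $\cL_T$ for every $T\subset[M']$ by the same rule and with the same $q$. Take $\cB$ from Lemma \ref{lem:sampler}.

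For $B\in\cB$, let $\widehat\cL_B$ be the average of $\cL_T$ over $T\subset[M']\setminus B$. It has the same law as $\widehat\cL$. Using only the minibatches outside $B$, choose $Q_B\in\cU(P)$ with
\[
E_{Q_B}[\widehat\cL_B]\geq R(P,\widehat\cL_B)-\gamma\,.
\]
Independently of the data, draw $B$ uniformly from $\cB$ and then $T$ uniformly from the subsets of $[M']\setminus B$. We will prove that
\begin{align}\label{eq:goal}
\Pr\big(E_{Q_B}[\cL_T]>a+(A+5)\gamma\big)\leq7\cdot4^{-k}\leq\gamma\delta\,.
\end{align}
This suffices. By Markov's inequality, the conditional probability of this event given the data and $B$ is at most $\gamma$, except with probability $\delta$. In that case, averaging over $T$ gives $R(P,\widehat\cL_B)\leq a+(A+7)\gamma$.

{\bf Step 1: Training error.} Fix $\theta_*$ with $R(P,\cL_{\theta_*})\leq R_*+\gamma$. By Markov's inequality, each of the independent events $R(P_{n,j},\cL_{\theta_*})>a-\gamma$ has probability at most $1/A$. The expected number that occur is thus at most $M/4096$. Let $G$ be the event that at most $q$ occur. Chernoff's bound gives $\Pr(G^c)\leq(e/4)^{M/1024}\leq4^{-k}$, provided $C_1$ is large enough. By the definition of $\cL_T$, on $G$ we have
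\begin{align}\label{eq:train}
\#\{j\in T:R(P_{n,j},\cL_T)>a\}\leq q\qquad\text{for all }T\subset[M']\,.
\end{align}

{\bf Step 2: Attacks from the held-out minibatches.} Fix $B$. Let $F_B$ be a test set $F(Q_B,s\gamma)$ for the losses $\cL_T$ with $T\cap B=\emptyset$. Partition these $T$ into cells according to the trace of $\cL_T$ on $F_B$. For a cell $\sigma$, let $g$ be the loss of its first member, and define
\[
u\coloneqq\frac1{|\sigma|}\sum_{T\in\sigma}|g-\cL_T|\,,\qquad\phi_{B,\sigma}\coloneqq g\,1_{u\leq s}\,.
\]
We have $E_{Q_B}[u]\leq s\gamma$, so $Q_B(u>s)\leq\gamma$. Consequently
\begin{align}
&R(P,\phi_{B,\sigma})\geq E_{Q_B}[\phi_{B,\sigma}]\geq E_{Q_B}[\cL_T]-2\gamma\qquad\text{for all }T\in\sigma\,,\label{eq:probe1}\\
&\frac1{|\sigma|}\sum_{T\in\sigma}(\phi_{B,\sigma}-\cL_T)^+\leq s\qquad\text{at every point of }\cZ\,.\label{eq:probe2}
\end{align}
These objects are all constructed from the minibatches outside $B$. For each $j\in B$, now choose $\nu_{B,\sigma,j}\in\cU(P_{n,j})$ with
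\begin{align}\label{eq:nu}
E_{\nu_{B,\sigma,j}}[\phi_{B,\sigma}]\geq R(P_{n,j},\phi_{B,\sigma})-\gamma\,.
\end{align}

{\bf Step 3: Counting.} Fix the data. We assign a two-part code to every $T\subset[M']$. The first part is the trace of $\cL_T$ on $F=\bigcup_BF_B$. This trace matches at most one cell $\sigma$ for each $B$, so it singles out at most $k|\cB|$ of the measures $\nu_{B,\sigma,j}$. Let $F'$ be the union of the test sets $F(\nu,\gamma)$ of these measures, formed for the family $\{\cL_{T'}:T'\subset[M']\}$. The set $F'$ depends on $T$ only through the first part of the code. The second part is the trace of $\cL_T$ on $F'$.

Since $\gamma\geq2^{-k}$, we have $s\gamma\geq2^{-5k}$. Both $F$ and $F'$ therefore have at most $C_0d\,2^{13k}M'$ points, and the number of codes is at most
\[
\Lambda\coloneqq(C_0d\,2^{13k}M'+1)^{2d}\,.
\]
For $C_1$ large enough, the assumption on $M$ gives $\Lambda e^{-M/2048}\leq8^{-k}$. Define
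\[
J_T\coloneqq\{j\in[M']:R(P_{n,j},\cL_{T'})>a\text{ for every }T'\text{ with the same code as }T\}\,.
\]
The set $J_T$ takes at most $\Lambda$ values. On $G$ it satisfies $|J_T\cap T|\leq q$, by \eqref{eq:train}.

Consider a fixed $J$ with $|J|>2^{-8}M'\geq4q$. By Hoeffding's inequality, the fraction of $T\subset[M']$ with $|J\cap T|\leq q$ is at most $e^{-|J|/8}\leq e^{-M/2048}$. Hence, on $G$, the fraction of $T\subset[M']$ with $|J_T|>2^{-8}M'$ is at most $8^{-k}$. For every other $T$, Lemma \ref{lem:sampler} applies to $J_T$. The law of $(B,T)$ is at most $2^k$ times the uniform law on $\cB\times2^{[M']}$, so
\begin{align}\label{eq:count}
\Pr\big(|B\cap J_T|\geq k/2\big)\leq\Pr(G^c)+2^k(8^{-k}+3\cdot8^{-k})\leq5\cdot4^{-k}\,.
\end{align}

{\bf Step 4: Vulnerability is detected.} Let $\sigma$ be the cell of $T$ for the drawn $B$, and abbreviate $\phi=\phi_{B,\sigma}$ and $\nu_j=\nu_{B,\sigma,j}$.

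First condition on $B$, $T$, and the minibatches outside $B$. Then $\phi$ is a fixed loss, so the events
\[
R(P_{n,j},\phi)<R(P,\phi)-A\gamma\,,\qquad j\in B\,,
\]
are independent and each has probability at most $1/A$. The probability that at least $k/2$ of them occur is at most $2^kA^{-k/2}\leq4^{-k}$.

Next condition instead on $B$, $\sigma$, and all the data. Then the $\nu_j$ are fixed and $T$ is uniform on $\sigma$. By \eqref{eq:probe2} and Markov's inequality, $E_{\nu_j}[(\phi-\cL_T)^+]\leq\gamma$ for all $j\in B$, except with probability $ks/\gamma=4^{-k}$.

Outside these two exceptional events, at least $k/2$ indices $j\in B$ satisfy the following for every $T'$ with the same code as $T$:
\begin{align*}
R(P_{n,j},\cL_{T'})\geq E_{\nu_j}[\cL_{T'}]&\geq E_{\nu_j}[\cL_T]-\gamma\geq E_{\nu_j}[\phi]-2\gamma\\
&\geq R(P,\phi)-(A+3)\gamma\geq E_{Q_B}[\cL_T]-(A+5)\gamma\,.
\end{align*}
The second inequality uses the second part of the code, and the last two use \eqref{eq:nu} and \eqref{eq:probe1}. On the event in \eqref{eq:goal}, all of these indices lie in $J_T$. Thus \eqref{eq:count} implies \eqref{eq:goal}.
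\end{proof}

\subsection{The Characterization}
\begin{theorem}[Characterization]\label{thm:equiv}
For any neighborhood system, the following are equivalent.
\begin{enumerate}
\item $\cU$ is learnable.
\item For every $\gamma>0$ there is an $n$ such that every family consisting of one loss and one constant in $[0,1]$ is learnable to accuracy $\gamma$ from $n$ samples.
\item $\beta_n\to0$.
\end{enumerate}
If $\cZ$ is compact and $\cU$ is convex, they are also equivalent to:
\begin{enumerate}
\setcounter{enumi}{3}
\item For every $\gamma>0$ there are $W$ and $N_0$ such that, for all $N\geq N_0$, all $P$, and all $Q\in\cU(P)$, some pair $(w,\pi)$ with $0\leq w\leq W$ satisfies \eqref{eq:factor}.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication $1\Rightarrow2$ is immediate, $3\Rightarrow1$ follows from Theorem \ref{thm:learn}, and $3\Rightarrow4$ follows from Theorem \ref{thm:factor}.

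For $2\Rightarrow3$, take $\gamma\leq1/2$ and the corresponding $n$. We show that $\beta_N\leq12\gamma$ for all $N\geq n^2/\gamma$. For any $P'$, any loss $\cL$, and any constant $t\in[0,1]$,
\[
R(P',p\cL+(1-p)t)=pR(P',\cL)+(1-p)t\,.
\]
Hence, whenever $|R(P',\cL)-t|\geq3\gamma$, comparing the learned weight $p$ with $1/2$ gives the sign of $R(P',\cL)-t$ with probability at least $1-\gamma$.

Fix $P$ and $\cL$, put $t=R(P,\cL)-3\gamma$, and let $H$ be the event $R(P_N,\cL)\leq t-3\gamma$. If $t<0$ then $H$ is empty. Otherwise, run the learner on $n$ draws with replacement from $P_N$. These draws can be coupled to agree with a sample from $P^n$ except with probability $n^2/(2N)\leq\gamma/2$. The reported sign is therefore negative with probability at most $3\gamma/2$. Given $H$, it is negative with probability at least $1/2$. So $\Pr(H)\leq3\gamma$. Upward deviations of size $6\gamma$ are bounded in the same way, and $\beta_N\leq6\gamma+2\cdot3\gamma$ follows.

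For $4\Rightarrow3$, note that $\frac1N\sum_iw(z_i)E_{\pi_{z_i}}[\cL]$ has mean $E_Q[\cL]$ and variance at most $W/N$. Using \eqref{eq:factor} and taking the supremum over $Q\in\cU(P)$, we get
\[
\E\big(R(P,\cL)-R(P_N,\cL)\big)^+\leq8\gamma+\sqrt{W/N}\,.
\]
A closed convex graph contains the barycenter of any random pair $(P_N,Q_N)$ with $Q_N\in\cU(P_N)$. Hence $\E R(P_N,\cL)\leq R(P,\cL)$. The mean absolute deviation is therefore at most twice the bound just displayed.
\end{proof}

\subsection{Application to OT-Regularized Divergences}
Let $c:\cZ\times\cZ\to[0,\infty]$ be LSC with $c(z,z)=0$. Let $D\geq0$ be Borel and convex in its first argument, with $D(P\|P)=0$. For the $D^c$-balls of radius $\epsilon>0$, the duality theorem of \cite[Section 4.3]{BE} states that
\begin{align}\label{eq:dual}
R(P,\cL)=\inf_{\lambda>0}\Psi(\lambda)\,,\qquad\Psi(\lambda)\coloneqq\lambda\epsilon+\sup_\eta\{E_\eta[\cL^c_\lambda]-\lambda D(\eta\|P)\}\,,
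\end{align}
where $\cL^c_\lambda(z)=\sup_{\tilde z}\{\cL(\tilde z)-\lambda c(z,\tilde z)\}\in[0,1]$.

\begin{theorem}\label{thm:Dc}
Let $D$ and $c$ be as above, and let $\cU$ be the system of $D^c$-balls of radius $\epsilon>0$.
\begin{enumerate}
\item If the $D$-balls of each positive radius are learnable, then $\cU$ is learnable, with sample sizes that do not depend on $c$.
\item If $D$ is the $f$-divergence with $f(t)=(t^\alpha-1)/(\alpha(\alpha-1))$, $\alpha>1$, then
\[
\beta_n\leq C_2\,(1+\alpha(\alpha-1)\epsilon)^{1/\alpha}\,n^{-\min\{1/2,\,1-1/\alpha\}}\,.
\]
If $D$ is the KL divergence, then $\beta_n\leq C_2(1+\epsilon)/\log n$ for $n\geq2$. The constant $C_2$ is universal.
\end{enumerate}
\end{theorem}
\begin{remark}
By Theorem \ref{thm:learn}, the OT-regularized $\alpha$-divergence problem can be learned to accuracy $\gamma$ from
\[
O_{\alpha,\epsilon}\big(\gamma^{-\max\{2,\,\alpha/(\alpha-1)\}}\,d\log(d/\gamma)\big)
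\]
samples, for every cost. Up to logarithms, this is the sample size found in \cite{ARW} for $0$--$1$ losses without transport.
\end{remark}
\begin{remark}
Other neighborhoods can be checked just as directly. Consider MMD balls of radius $\epsilon$ for a continuous kernel bounded by $1$, and let $\xi$ be the MMD between $P$ and $P_n$. Mixing an element of either ball with the other center, with weight $\xi/(\epsilon+\xi)$ on that center, gives an element of the other ball. Hence $\beta_n\leq1/(\epsilon\sqrt n)$, and Theorem \ref{thm:learn} applies to losses that need not lie in the kernel's Hilbert space.
\end{remark}
\begin{proof}
Part 2 is proved in Appendix \ref{app:f}. For part 1, let $R_s$ and $\beta_n^{(s)}$ denote the robust risk and the evaluation error of the $D$-balls of radius $s$. Fix an integer $m\geq1$, and put $\lambda_i=i/(m\epsilon)$ and $s_j=j\epsilon/m$.

We have $\lambda\epsilon\leq\Psi(\lambda)\leq\lambda\epsilon+1$, so the infimum in \eqref{eq:dual} can be restricted to $\lambda\leq1/\epsilon$. Since $\Psi(\lambda)-\lambda\epsilon$ is non-increasing, rounding $\lambda$ up to one of $\lambda_1,\dots,\lambda_m$ increases $\Psi$ by at most $1/m$. For these values of $\lambda$, an $\eta$ with $D(\eta\|P)>m\epsilon$ does no better than $\eta=P$. Rounding $D(\eta\|P)$ up to one of $s_1,\dots,s_{m^2}$ then decreases $\Psi$ by at most $1/m$. Therefore, for every $P$,
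\[
\Big|R(P,\cL)-\min_{i\leq m}\max_{j\leq m^2}\big\{\lambda_i(\epsilon-s_j)+R_{s_j}(P,\cL^c_{\lambda_i})\big\}\Big|\leq\frac1m\,.
\]
The function $\cL^c_\lambda$ is upper semianalytic but need not be Borel. This does not affect \eqref{eq:beta}: choose measurable maximizing sequences for $R_s(P,\cL^c_\lambda)$ and $R_s(P_n,\cL^c_\lambda)$, and pass to a Borel minorant that agrees with $\cL^c_\lambda$ almost everywhere under each of their mean measures. Both risks are then almost surely unchanged. Hence
\[
\beta_n\leq\frac2m+m\sum_{j\leq m^2}\beta_n^{(s_j)}\,.
\]
The right-hand side does not involve $c$. By Theorem \ref{thm:equiv}, each $\beta_n^{(s_j)}$ tends to zero. Let $n\to\infty$ and then $m\to\infty$, and apply Theorem \ref{thm:learn}.
\end{proof}

\section{Conclusions}
For bounded losses, whether a distribution neighborhood can be used for learning is decided by the problem of evaluating one fixed model. Passing from one model to a family of pseudo-dimension $d$ multiplies the sample size by at most $O(d\log(d/\gamma))$. Among convex systems on compact spaces, the learnable ones are exactly those whose attacks can be carried out by reweighting and then transporting each sample. A new convex neighborhood can therefore change which weights and moves are admissible, but it cannot introduce a further mechanism and remain learnable. Our results are statistical: the learning rule averages over exponentially many subsets and assumes that the minibatch problems can be solved. We have also not determined the smallest possible $N$ in Theorem \ref{thm:factor}.

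\appendix
\section{Additional Proofs}\label{app}
\subsection{Evaluation Error of OT-Regularized $f$-Divergences}\label{app:f}
\begin{proof}[Proof of Theorem \ref{thm:Dc}, part 2]
Subtracting a multiple of $t-1$ from $f$ leaves the divergence unchanged, so assume $f\geq0$. By \cite[Section 4.3]{BE},
\begin{align}\label{eq:fdual}
R(P,\cL)=\inf_{\lambda>0,\,\rho\in\mathbb{R}}\Big\{\lambda\epsilon+E_P\big[\rho+\lambda f^*((\cL^c_\lambda-\rho)/\lambda)\big]\Big\}\,,
\end{align}
where $f^*$ is the Legendre transform. The function $f^*(t)-t$ is convex and is minimized at $0$, so $\rho$ can be restricted to $[0,1]$. Since \eqref{eq:fdual} is an infimum of expectations, $\E R(P_n,\cL)\leq R(P,\cL)$. It therefore suffices to bound $\E(E_Q[\cL]-R(P_n,\cL))^+$ uniformly over $Q\in\cU(P)$. By mixing $Q$ with a small multiple of $P$, we may assume $D^c(Q\|P)<\epsilon$.

By \eqref{eq:Dc}, we can then write $Q=\int\pi_z\,w(z)P(dz)$, where
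\[
h(z)\coloneqq f(w(z))+w(z)\int c(z,\tilde z)\,\pi_z(d\tilde z)\qquad\text{satisfies}\qquad E_P[h]\leq\epsilon\,.
\]
Let $v(z)=E_{\pi_z}[\cL]$. Use $f^*(t)\geq xt-f(x)$ at $x=w(z)$ and at $x=1$. This shows that the integrand in \eqref{eq:fdual} is at least
\[
g_{\lambda,\rho}\coloneqq\big(wv+\rho(1-w)-\lambda h\big)^+\,.
\]
Moreover $\lambda\epsilon+E_P[g_{\lambda,\rho}]\geq E_Q[\cL]$. Hence
\[
E_Q[\cL]-R(P_n,\cL)\leq\sup_{\lambda,\rho}\big\{E_P[g_{\lambda,\rho}]-E_{P_n}[g_{\lambda,\rho}]\big\}\,.
\]
The $g_{\lambda,\rho}$ are positive parts of elements of a vector space of dimension at most three. They thus form a VC-subgraph class of universally bounded index, with envelope $1+w$. For such a class, the expected uniform deviation is at most a universal constant times $n^{-1}\E(\sum_i(1+w(z_i))^2)^{1/2}$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. Therefore $\beta_n$ is at most a universal constant times
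\[
n^{-1/2}+\sup_{P,w}\,n^{-1}\E\Big(\sum_{i=1}^nw(z_i)^2\Big)^{1/2}\,,
\]
where $w$ ranges over densities with $E_P[f(w)]\leq\epsilon$.

For the $\alpha$-divergence, $E_P[w^\alpha]\leq1+\alpha(\alpha-1)\epsilon$. With $p=\min\{\alpha,2\}$, the last term is at most $n^{1/p-1}E_P[w^p]^{1/p}$, which gives the claim. For KL, $E_P[w\log^+w]\leq1+\epsilon$. Splitting $w$ at the level $\sqrt n$ bounds the last term by $n^{-1/4}+2(1+\epsilon)/\log n$.
\end{proof}

\subsection{Optimality of the Sample Size}
\begin{theorem}\label{thm:lower}
Let $n,d\geq1$ and $m\geq\max\{n,d,16\}$ be integers, and put $\gamma=1/(m\sqrt n)$. There are a convex system on a finite space, with $P\in\cU(P)$ for all $P$ and $\beta_n\leq\gamma$, and a family of $0$--$1$ losses of VC dimension $d$, with the following property. For every rule that uses $N$ samples there is a $P$ under which, with probability at least $1/3$, the excess risk is at least
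\[
\frac{\gamma}{26}\min\Big\{\sqrt n,\ \sqrt{nd\log(d/\gamma)/N}\Big\}\,.
\]
\end{theorem}
\begin{remark}
In particular, once $n>(26C_1)^2$, an excess risk of $C_1\gamma$ requires $N$ to be at least a constant times $nd\log(d/\gamma)$.
\end{remark}
\begin{proof}
Let $\cZ$ be the disjoint union of $\cZ_0=[d]\times\{0,1\}^m$, $\cZ_1=[d]\times[m]$, and one further point $*$. For $z\notin\cZ_0$, let $V(z)=\{\nu\in\cP(\cZ):\nu(z)\geq1/m\}$. For $z=(b,\xi)\in\cZ_0$, let $V(z)$ be the convex hull of
\[
\{\nu:\nu(z)\geq1/m\}\cup\{\nu:\nu(b,i)\geq\xi_i/m\text{ for all }i\in[m]\}\,.
\]
The system $\cU(P)=\sum_zP(z)V(z)$ is convex, and $P\in\cU(P)$. We have $R(P,\cL)=E_P[\psi]$, where
\[
\psi(z)=\max_{\nu\in V(z)}E_\nu[\cL]\in[\max\cL-1/m,\ \max\cL]\,.
\]
Hence $\beta_n\leq1/(m\sqrt n)=\gamma$.

For $\theta\in[m]^d$, let $\cL_\theta$ equal $0$ on $\cZ_0$, equal $1_{i\neq\theta_b}$ at $(b,i)\in\cZ_1$, and equal $1$ at $*$. This family has VC dimension $d$. For a mixture under which $\theta_b$ has law $p_b$, we have $\psi(b,\xi)=1-m^{-1}\sum_i\xi_ip_b(i)$.

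Put $\sigma=\frac14\min\{1,\sqrt{d\log m/N}\}$. Define $P_\theta$ on $\cZ_0$ by drawing $b$ uniformly and then independent bits $\xi_i$ with means $\frac12+\sigma1_{i=\theta_b}$. The excess risk of the mixture under $P_\theta$ is $\sigma X/m$, where
\[
X=\frac1d\sum_{b=1}^d\big(1-p_b(\theta_b)\big)\in[0,1]\,.
\]
Draw $\theta$ uniformly. Comparing with the distribution in which the bits of block $b$ are unbiased shows that the mutual information between $\theta_b$ and the sample is at most $(N/d)\cdot4\sigma^2\leq\frac14\log m$. Fano's inequality gives $\E\,p_b(\theta_b)\leq\frac14+\log2/\log m\leq\frac12$. So $\E X\geq1/2$ for some fixed $\theta$, and for that $\theta$ we have $\Pr(X\geq1/4)\geq1/3$. The claim follows from $\log(d/\gamma)\leq\frac52\log m$ and $16\sqrt{5/2}<26$.
\end{proof}

\end{document}
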